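# Limits of black-box convex elimination of inequality constraints, with application to yield design

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a Slater point, Turgeman and Guessab replace a convex program by an unconstrained function which has the same minimum and contains no penalization coefficient. Their function is not convex. It is shown that this cannot be repaired in dimension $n\ge2$ by any deterministic rule using a bounded number of local oracle calls per evaluation. A convex function of the original variables which is minimal at a solution cannot always retain the optimal value, even within a constant factor. If its minimum is $-\psi(K_0)$, where $K_0$ is the normalized optimality gap of the Slater point and $\psi$ is positive and nondecreasing, then $\psi$ is slowly varying in Karamata's sense. Conversely, every unbounded, nondecreasing, slowly varying function is attained, up to asymptotic equivalence, with one evaluation of the data. Lower bounds are also given for the case where a bound on $K_0$ is known. All the hard examples have the form of static yield design problems.

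**Key words** convex constrained optimization, exact penalty function, oracle lower bound, slow variation, yield design

## 1 Introduction

This study concerns the convex program

$$\mu^*=\min f(\mathbf x),\qquad g(\mathbf x)\le0, \tag{1}$$

where $f,g:\mathbb R^n\to\mathbb R$ are convex. Several constraints are represented by their maximum. A solution is assumed to exist, and a point where $g<0$ is assumed to be known. After translation and scaling we have

$$f(\mathbf 0)=0,\qquad g(\mathbf 0)=-1,\qquad K_0:=-\mu^*\ge0 .$$

Write $g^+=\max(g,0)$. Turgeman and Guessab (2001) proved that

$$H=\frac{f}{1+g^+}\qquad\text{and}\qquad\overline H=\max(H,f) \tag{2}$$

have minimum $\mu^*$ on $\mathbb R^n$, reached at every solution of (1). They deduced the same property for

$$P=f+K_1g^+ \tag{3}$$

whenever $K_1\ge K_0$. The function $P$ is convex but requires a bound on $\mu^*$. The functions (2) require no bound but are not convex, a drawback which those authors point out. The question studied here is whether the two advantages can be combined.

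Exact penalization has a large literature, mostly devoted to the existence and size of an exact coefficient (Zangwill 1967; Bertsekas 1975; Burke 1991; Dolgopolik 2016). The constructions which avoid this coefficient each give something up. The projective penalty of Norkin (2023) keeps the solutions and the value but need not be convex. Radial reformulations (Renegar 2016; Grimmer 2024) are convex but transform both the solutions and the value. Nonlinear combinations of objective and constraints have also been studied (Evtushenko and Zhadan 1990), and transforming the objective can lower the exact coefficient (Rubinov *et al.* 2002). We know of no earlier result showing that such a sacrifice is necessary for all black-box constructions, or determining its extent.

We consider functions $F:\mathbb R^n\to\mathbb R$ each value of which is computed deterministically from at most $q$ adaptive calls to a local oracle. Suppose that $n\ge2$ and that $F$ is always convex and minimal at a solution of (1). The results are as follows.

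- Whatever the fixed number $q$, the ratio $\min F/\mu^*$ tends to zero along a sequence of problems (Sect. 2).
- If $\min F=-\psi(K_0)$ with $\psi$ positive and nondecreasing, then $\psi$ is *slowly varying*: $\psi(\Lambda s)/\psi(s)\to1$ as $s\to\infty$ for every $\Lambda>1$ (Sect. 2). Every unbounded growth rate of this kind is attained from $f(\mathbf u)$ and $g(\mathbf u)$ alone (Sect. 3). Thus $\exp(\ln K_0/\ln\ln K_0)$ is possible, whereas no positive power of $K_0$ is.
- Suppose that a bound $K_1\ge K_0$ is known and that $\min F=\mu^*$, reached at every solution. If $q\le n-2$, then $F$ is in the worst case as large as $P$ at infeasible points. If $F$ obeys a polynomial bound independent of $K_1$ on 1-Lipschitz data, as $\overline H$ does, then $q$ is at least of order $n\log K_1$ (Sect. 4).

The hard problems are built by the resisting oracle method of Nemirovsky and Yudin (1983). That method shows that a few calls cannot solve a problem. This is not enough here, since one evaluation of $F$ is not required to solve anything. The additional observation is that convexity spreads a deep minimum over a region so wide that one of its points can be named before the solution is known. The evaluation at that point must then certify almost the whole depth.

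## 2 Elimination of the inequality constraints by a convex function

Let $d=n-1\ge1$ and $\mathbf x=(\lambda,\mathbf y)\in\mathbb R\times\mathbb R^d$. Put $\|\mathbf y\|=\max_i|y_i|$ and $|\mathbf x|=|\lambda|+\|\mathbf y\|$. A *gauge problem* is a problem (1) with

$$f(\mathbf x)=-\lambda,\qquad g(\mathbf x)=N(\mathbf x)-1, \tag{4}$$

where $N$ is a maximum of finitely many linear forms and $N(\mathbf x)>0$ for $\mathbf x\ne\mathbf 0$.

A *call* at $\mathbf x\neq\mathbf 0$ returns the germ of $N$ at $\mathbf x$: two problems give the same answer if and only if their functions $N$ coincide near $\mathbf x$. The answer therefore contains the value, the whole subdifferential, and the result $\mathbf x/N(\mathbf x)$ of an exact line search from the Slater point.

A *$q$-call rule*, with $q\ge1$, associates a function $F:\mathbb R^n\to\mathbb R$ with each gauge problem. To obtain $F(\mathbf u)$ it makes at most $q$ calls. Each point called, and the final value, depend only on $\mathbf u$ and on the answers already received. This dependence is otherwise arbitrary. The rule is *admissible* if, for every problem,

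A1: $F$ is convex;

A2: $F$ reaches its minimum over $\mathbb R^n$ at some solution of (1).

The origin is excluded from the calls because the germ of a homogeneous function there is the entire function. Rules designed for all problems (1), and allowed to read germs everywhere, are nevertheless covered by Proposition 2 below. It suffices to apply them to the constraint $\max(2N-2,-1)\le0$. This constraint defines the same feasible set and is constant near the origin, and its other germs are determined by those of $N$.

We first describe a way of answering calls. It is a homogeneous version of the classical nested cube construction, with the radii left free.

Calls are grouped in rounds of $d$, and incomplete rounds are filled with arbitrary calls. Initially $\mathbf c_0=\mathbf 0\in\mathbb R^d$, $r_0=1$ and $V_0(\mathbf x)=\|\mathbf y\|-\lambda$. At the start of round $k\ge1$, any radius $0<r_k\le r_{k-1}/8$ is fixed.

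Let the $j$-th call of this round be made at $(\lambda,\mathbf y)$. Among the coordinates not yet used in the round, take $i$ maximizing $|y_i-\lambda c_{k-1,i}|$. Choose $c_{k,i}=c_{k-1,i}\pm r_{k-1}/2$ so that

$$|y_i-\lambda c_{k,i}|=|y_i-\lambda c_{k-1,i}|+|\lambda|\,r_{k-1}/2 . \tag{5}$$

Then create the piece

$$V_{k,j}(\lambda',\mathbf y')=w_{k,j}\left(|y'_i-\lambda'c_{k,i}|-r_k\lambda'\right),\qquad w_{k,j}=4^{-k}\,2^{-(j-1)/d}.$$

The answer is the germ of the maximum of $V_0$ and all the pieces created so far. The weights $w_{k,j}$ decrease strictly with $j$ and lie in $(4^{-k}/2,\,4^{-k}]$.

After $k$ rounds, and for any $R\ge4^k/r_k$, let $\Pi(k,R)$ be the problem (4) with

$$N=\max\{\lambda/R,\ V_0,\ V_{l,j}\ (1\le l\le k,\ 1\le j\le d)\}.$$

**Proposition 1.** *$\Pi(k,R)$ is a gauge problem with $K_0=R$ and $N\le|\cdot|$, and it agrees with all the answers given. Each of its solutions $(R,\mathbf y^*)$ satisfies*

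$$\|\mathbf y^*-R\,\mathbf c_l\|\le R\,r_l+2\cdot4^l\qquad(0\le l\le k). \tag{6}$$

*Proof.* Summing the inequalities $\|\mathbf c_{l+1}-\mathbf c_l\|+r_{l+1}\le r_l$ gives

$$\|\mathbf c_{l'}-\mathbf c_l\|+r_{l'}\le r_l\qquad(l'\ge l). \tag{7}$$

In particular $\|\mathbf c_l\|+r_l\le1$, so $V_{l,j}(\mathbf x)\le|\mathbf x|/4$ and $N(\mathbf x)\le|\mathbf x|$. If $\lambda\le0$ then $V_0(\mathbf x)=|\mathbf x|$, and if $\lambda>0$ then $\lambda/R>0$. Hence $N$ is positive off the origin.

Feasible points have $\lambda\le R$. By (7), $V_0$ and all the pieces are nonpositive at $(R,R\mathbf c_k)$, so $K_0=R$. The inequalities $V_0\le1$ and $V_{l,j}\le1$ give (6).

Now consider the $j$-th call of round $l$, and let $M$ be the value answered. By continuity, it is enough to show that $\lambda/R$ and all later pieces are strictly below $M$ at the point called. If $\lambda\le0$ this holds because $M=|\mathbf x|$. Otherwise we may assume $\lambda=1$, by homogeneity. Put

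$$\eta_m=|y_m-c_{l,m}|-r_l,\qquad\eta=\max_m\eta_m,$$

and let $i$ be the coordinate chosen at this call. By (5), $\eta_i\ge3r_l$, and $\eta_m\le\eta_i$ for every coordinate $m$ still unused. A later piece of the same round is therefore at most $w_{l,j'}\eta_i<w_{l,j}\eta_i\le M$, where $j'>j$.

Moreover, $\eta$ is reached at a coordinate already used. Hence

$$M>4^{-l}\eta/2>4^{-l}r_l\ge1/R .$$

Finally, by (7), a piece of a later round is at most

$$4^{-l-1}(\eta+2r_l)\le\tfrac5{12}\,4^{-l}\eta<M.\qquad\square$$

**Proposition 2.** *Let $n\ge2$, and consider an admissible $q$-call rule.*

*(a) There is a sequence of gauge problems along which $K_0\to\infty$, $F(\mathbf 0)$ is constant, and $\min F/\mu^*\to0$.*

*(b) If $\min F=-\psi(K_0)$ for every gauge problem, with $\psi$ positive and nondecreasing on $(0,\infty)$, then $\psi$ is slowly varying.*

*Proof.* The rule is run against the above oracle in three stages.

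*First stage.* With $r_k=8^{-k}$, evaluate $F$ at $\mathbf 0$ and at the vertices of the polytope $\{|\mathbf x|\le1\}$. Let this take $p_0$ rounds. Denote by $F_0$ the value at $\mathbf 0$, and by $F_0+L_0$ the largest value obtained.

For every problem agreeing with these answers, convexity gives $F\le F_0+L_0$ on the polytope. Taking a subgradient at $\mathbf 0$, we get $F(\mathbf x)\ge F_0-L_0|\mathbf x|$ everywhere. By (6) with $l=0$, the solutions of $\Pi(k,R)$ satisfy $|\mathbf x^*|\le4R$. Thus A2 gives, for all problems $\Pi(k,R)$ constructed later,

$$\min F\ge-LR,\qquad L:=|F_0|+4L_0. \tag{8}$$

*Second stage.* Fix $\Lambda>1$ and $0<\theta<1$, and put

$$h=\lceil q/d\rceil,\qquad p=p_0+2q+1,\qquad A=4^p\,32^h,\qquad B=2\Lambda A/\theta .$$

Still with $r_k=8^{-k}$, evaluate $F$ at the $2d$ points $(0,\pm dB\,\mathbf e_i)$, where the $\mathbf e_i$ are the coordinate vectors. This occupies the $2q$ rounds $p_0+1,\dots,p-1$. Let $C\ge0$ bound the values obtained from above. By convexity, every problem agreeing with the answers satisfies

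$$F(0,\mathbf y)\le C\qquad\text{for }\|\mathbf y\|\le B. \tag{9}$$

*Third stage.* Only now choose any $R\ge8^pA$, so that $C$ does not depend on $R$. Play round $p$ with arbitrary calls and $r_p=A/R\le r_{p-1}/8$. This fixes $\mathbf c_p$, and hence the point

$$\mathbf u=(1-\theta)\,\Lambda R\,(1,\mathbf c_p).$$

Evaluate $F(\mathbf u)$ in $h$ further rounds, with $r_k=r_{k-1}/8$. For $k=p+h$ we then have $4^k/r_k=R$. Both $\Pi(k,R)$ and $\Pi(k,\Lambda R)$ are therefore defined and agree with all the answers. Their functions, denoted by $F$ and $\widehat F$ respectively, take the same value at $\mathbf u$.

Let $\mathbf x^*=(\Lambda R,\mathbf y^*)$ be a solution of $\Pi(k,\Lambda R)$ which minimizes $\widehat F$. By (6),

$$\|\mathbf y^*-\Lambda R\,\mathbf c_p\|\le\Lambda A+2\cdot4^p\le2\Lambda A .$$

Consequently $\mathbf u=(1-\theta)\mathbf x^*+\theta\mathbf z$, where

$$\mathbf z=\Bigl(0,\ \tfrac{1-\theta}{\theta}(\Lambda R\,\mathbf c_p-\mathbf y^*)\Bigr),\qquad|\mathbf z|\le\tfrac{1-\theta}{\theta}\,2\Lambda A. \tag{10}$$

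Convexity of $\widehat F$ gives

$$\min F\le F(\mathbf u)=\widehat F(\mathbf u)\le(1-\theta)\min\widehat F+\theta\,\widehat F(\mathbf z). \tag{11}$$

Since $|\mathbf z|\le B$, the last term is at most $C$ by (9).

For (a), take $\theta=1/2$ and require also $R\ge C$. From (8) and (11),

$$-2(L+1)R\le\min\widehat F\le F_0 .$$

The problem of $\widehat F$ has $\mu^*=-\Lambda R$, so $|\min\widehat F/\mu^*|\le2(L+1)/\Lambda$. As $L$ and $F_0$ do not depend on $\Lambda$, letting $\Lambda\to\infty$ proves (a).

For (b), inequality (11) gives

$$(1-\theta)\,\psi(\Lambda R)\le\psi(R)+C\qquad\text{for all }R\ge8^pA .$$

If $\psi$ is unbounded, then $\limsup\psi(\Lambda R)/\psi(R)\le1/(1-\theta)$ for every $\theta$. The ratio is at least 1, so it tends to 1. If $\psi$ is bounded, it has a positive limit and the conclusion is immediate. $\square$

In particular, no admissible rule gives exterior penalty functions, that is, functions equal to $f$ on the feasible set. Auxiliary variables do not help if the function is jointly convex and the points called do not depend on them, since they can then be minimized out.

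The hypothesis $n\ge2$ is needed. For a problem (1) with $n=1$, put $L=\max\{f(1),f(-1)\}$, so that $f(u)\ge-L|u|$. The function $|u|\,g^+(u)$ is convex: it vanishes near $0$, and on each half-line it is a product of nonnegative convex functions which are nondecreasing in $|u|$. With $b=g^+(u)$, the point $u/(1+b)$ is feasible and

$$f(u)\ge(1+b)\,f\bigl(u/(1+b)\bigr)\ge\mu^*-bL|u| .$$

Hence $f+L|u|g^+$ is convex and has minimum $\mu^*$, reached at every solution.

## 3 Attainable minimum values

Slow variation is the only restriction on the growth of $\psi$. In this section (1) is a general convex program. Since $H\ge\mu^*$,

$$f(\mathbf u)+K_0\,[1+g^+(\mathbf u)]\ge0\qquad\text{for all }\mathbf u. \tag{12}$$

Let $\psi$ satisfy

A3: $\psi$ is concave, strictly increasing and slowly varying on $[0,\infty)$, with $\psi(0)=0$, and its right derivative $\psi'$ is finite at $0$.

For $a\in\mathbb R$ and $b\ge0$, define

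$$\Phi(a,b)=\sup_{s\ge0}\bigl\{-\psi(s)+\psi'(s)\,[a+s(1+b)]\bigr\}. \tag{13}$$

Concavity and slow variation give

$$s\,\psi'(s)\le2\,[\psi(s)-\psi(s/2)]=o(\psi(s)).$$

As $0<\psi'\le\psi'(0)$, the supremum (13) is finite. It is convex in $(a,b)$ and nondecreasing in each argument, so $F=\Phi(f,g^+)$ is convex. Taking $s=K_0$ and using (12), we obtain

$$F\ge-\psi(K_0)+\psi'(K_0)\,[f+K_0(1+g^+)]\ge-\psi(K_0). \tag{14}$$

At a solution, the term of index $s$ in (13) is $-\psi(s)-\psi'(s)(K_0-s)$. By concavity this is at most $-\psi(K_0)$, so equality holds in (14). Conversely, if $F+g^+=-\psi(K_0)$ at some point, (14) forces $g^+=0$ and $f=\mu^*$ there.

It remains to see that A3 does not restrict the growth rate. Let $\psi_0$ be any unbounded, nondecreasing, slowly varying function, and set

$$\psi(s)=\sum_{k\ge1}\bigl[\psi_0(2^k)-\psi_0(2^{k-1})\bigr]\min(1,2^{-k}s).$$

Fix $0<\varepsilon<1$. For large $k$ we have $\psi_0(2^k)\le(1+\varepsilon)\psi_0(2^{k-1})$. The series therefore converges to a concave, strictly increasing function with $\psi(0)=0$ and $\psi'(0)<\infty$.

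If $2^m\le s<2^{m+1}$ with $m$ large, the first $m$ terms sum to $\psi_0(2^m)-\psi_0(1)\sim\psi_0(s)$. The other terms sum to at most $2\varepsilon\,\psi_0(2^m)/(1-\varepsilon)$. Thus $\psi\sim\psi_0$, and $\psi$ satisfies A3. We have proved:

**Proposition 3.** *Under A3, the function $F=\Phi(f,g^+)$ is finite and convex for every problem (1). Its minimum is $-\psi(K_0)$ and is reached at every solution. The convex function $F+g^+$ has the same minimum, and its minimizers are exactly the solutions. Every unbounded, nondecreasing, slowly varying function is asymptotically equivalent to some $\psi$ satisfying A3.*

For $\psi(s)=\ln(1+s)$ a simpler function is available:

$$F=\chi(f)+g^+,\qquad\chi(a)=\begin{cases}-\ln(1-a)&\text{if }a\le0,\\ a&\text{if }a\ge0.\end{cases} \tag{15}$$

Indeed, $\chi$ is convex and increasing, and (12) gives $F\ge-\ln(1+K_0)-\ln(1+g^+)+g^+$. So the minimum is $-\ln(1+K_0)$, reached exactly at the solutions. A logarithmic transformation of the objective about an interior point also underlies the exterior distance function of Polyak (2017).

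## 4 Exact penalty function

Suppose now that a bound $K_1\ge K_0$ is known. Rules may depend on $K_1$, and need only be defined and admissible on gauge problems with $K_0\le K_1$. The penalty function (3) is such a rule, but it can be much larger than $\overline H$. Where $f=0$ and $g=b>0$, for example, $P=K_1b$ while $\overline H=0$. With few calls, convexity forces the whole of this difference.

**Proposition 4.** *Let $q\le n-2$. Consider an admissible $q$-call rule on the gauge problems with $K_0\le K_1$. Suppose that $\min F=-\psi(K_0)$, reached at every solution, and that $\psi$ is differentiable at $K_1$. Let $b>0$, $|a|<K_1(1+b)$ and $\varepsilon>0$. Then there are a gauge problem with $K_0=K_1$ and a point $\mathbf z$ such that $f(\mathbf z)=a$, $g(\mathbf z)=b$ and*

$$F(\mathbf z)\ge-\psi(K_1)+\psi'(K_1)\,[a+K_1(1+b)]-\varepsilon. \tag{16}$$

*In particular, if $\min F=\mu^*$, then $F(\mathbf z)\ge P(\mathbf z)-\varepsilon$.*

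*Proof.* For small $\delta>0$, choose

$$0<K_1-\delta=\rho_1<\dots<\rho_d=\rho_1+\delta^2<K_1,$$

with $t:=a+\rho_1(1+b)>0$. Put $\theta=\delta/(\delta+t)$ and $\mathbf u=((1-\theta)K_1-\theta a,\ \mathbf 0)$.

Evaluate $F(\mathbf u)$, adding arbitrary calls so that there are exactly $d-1$. At the $j$-th call, made at $(\lambda,\mathbf y)$, take an unused coordinate $i_j$ with $|y_{i_j}|$ largest. Choose $\sigma_{i_j}=\pm1$ so that $|\lambda+\sigma_{i_j}y_{i_j}|=|\lambda|+|y_{i_j}|$. Answer with the germ of $\max(W_1,\dots,W_j)$, where

$$W_j(\lambda',\mathbf y')=|\lambda'+\sigma_{i_j}y'_{i_j}|/\rho_j .$$

Let $i_d$ be the remaining coordinate, set $\sigma_{i_d}=1$, and define $W_d$ by the same formula. Consider the gauge problems given by

$$N=\max\{W_1,\dots,W_d,\ |\lambda|/K_1\},\qquad\widetilde N=\max\{W_1,\dots,W_{d-1},\ (|\lambda|+|y_{i_d}|)/\rho_d\}.$$

Both agree with the answers. Indeed, at the $j$-th point called, each omitted term is at most $(|\lambda|+|y_{i_j}|)/\rho_{j+1}$. If this number is positive, it is strictly less than $W_j$. If it is zero, an earlier $W$ is positive, because the point is not the origin.

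For $\widetilde N$ we have $K_0=\rho_d$, as is seen by taking $y_{i_d}=0$ and $y_i=-\sigma_i\rho_d$ for $i\ne i_d$. The value computed therefore satisfies $F(\mathbf u)\ge-\psi(\rho_d)$.

For $N$ we have $K_0=K_1$, and $\mathbf x^*=(K_1,-\delta\boldsymbol\sigma)$ is a solution. The point $\mathbf z=(-a,t\boldsymbol\sigma)$ satisfies $f(\mathbf z)=a$, $N(\mathbf z)=1+b$ and $\mathbf u=(1-\theta)\mathbf x^*+\theta\mathbf z$. Convexity gives

$$F(\mathbf z)\ge-\psi(K_1)+\frac{\psi(K_1)-\psi(\rho_d)}{\delta}\,(\delta+t).$$

This implies (16) when $\delta$ is small enough. $\square$

Apart from $\varepsilon$, the right-hand side of (16) is the term of index $s=K_1$ in (13), which explains that construction.

When $q$ is larger, the third stage of the proof of Proposition 2 can be used on its own. Suppose that $\min F=\mu^*$. Put $h=\lceil q/d\rceil$, and assume first that $K_1\ge4\cdot32^{h+1}$. Play that stage with

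$$p=1,\qquad A=4\cdot32^h,\qquad\Lambda=4,\qquad\theta=1/2,\qquad R=K_1/4\ge8A .$$

Both problems obtained have $K_0\le K_1$ and $N\le|\cdot|$. Relations (10) and (11) become

$$|\mathbf z|\le32^{h+1},\qquad\widehat F(\mathbf z)\ge K_1/2 .$$

If $\widehat F(\mathbf z)\le(1+|\mathbf z|)^\nu$ with $\nu\ge1$, it follows that $K_1\le32^{\nu(h+2)}$. This last inequality also holds when $K_1<4\cdot32^{h+1}$. Since $q\ge d(h-1)$, we obtain:

**Proposition 5.** *Let $n\ge2$ and $\nu\ge1$. Suppose that a $q$-call rule is admissible on the gauge problems with $K_0\le K_1$ and $N\le|\cdot|$, and that on these problems $\min F=\mu^*$ and $F(\mathbf u)\le(1+|\mathbf u|)^\nu$ for all $\mathbf u$. Then*

$$q\ge(n-1)\left(\frac{\log_2K_1}{5\nu}-3\right).$$

The function $\overline H$ meets all these requirements except convexity, with $q=\nu=1$. For comparison, the method of centres of gravity (see Nemirovsky and Yudin 1983) finds $\mu^*$ within a factor of 2 on the hard problems above in $O(n\log K_1)$ calls, by minimizing $N(1,\cdot)$ over $\|\mathbf y\|\le1$. Under the growth condition, one evaluation of a convex substitute for $\overline H$ thus costs as many calls, in order of magnitude, as this whole computation.

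## 5 Application to yield design

In the static method, elimination of the equilibrium equations leaves a load factor $\lambda$ and the amplitudes $\mathbf y$ of the self-equilibrated stress fields. Suppose that the strength criteria are piecewise linear, are strictly satisfied by the zero stress, and define a bounded feasible set. The problem then has the form (4). Here $N$ is the largest utilization ratio in the structure, and $K_0$ is the extreme load $\lambda^*$.

Three properties may be asked of an unconstrained formulation: convexity, a minimum equal to $-\lambda^*$, and a minimum reached at an optimal stress field. For $n\ge2$, Proposition 2 shows that no bounded number of calls provides all three. Any two, however, are available with one call. The function $\overline H$ has the last two, and (15) has the first and the last.

For the first two, the homogeneity of $N$ can be used, in the spirit of radial reformulations. Put

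$$F=\max\{1-\tau,\ 1-2\tau+N\},\qquad\tau(\lambda)=\begin{cases}\frac12\left(1+\sqrt{1+4\lambda}\right)&\text{if }\lambda\ge0,\\ 1+\lambda&\text{if }\lambda\le0.\end{cases}$$

This function is convex because $\tau$ is concave. If $\tau\le1+\lambda^*$, then $F\ge-\lambda^*$. Otherwise $N\ge\lambda/\lambda^*=\tau(\tau-1)/\lambda^*$, whence

$$F+\lambda^*\ge(\tau-\lambda^*)(\tau-\lambda^*-1)/\lambda^*>0 .$$

If $\mathbf x^*$ is a solution, then $\tau=N=1+\lambda^*$ at the infeasible point $(1+\lambda^*)\mathbf x^*$, and $F=-\lambda^*$ there. Assumption A2 therefore cannot be dropped from Proposition 2.

The lower bounds are worst-case statements about a criterion accessed as a black box. They do not prevent the use of mechanical information, such as the comparison with an uncut bar by which Turgeman and Guessab obtain their coefficient $0.5$. Formula (15) shows what remains possible without that comparison. Let $\hat g$ be their largest von Mises constraint, so that $\hat g(\mathbf 0)=-4$. The extreme load of the discretized bar then satisfies

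$$-\ln(1+\lambda^*)=\min_{\mathbf x\in\mathbb R^n}\left[\chi(-\lambda)+\tfrac14\,\hat g^+(\mathbf x)\right].$$

## 6 Conclusions

The nonconvexity of the functions of Turgeman and Guessab is unavoidable in dimension at least two. It is shared by every deterministic rule in the original variables which uses a bounded number of local calls and has minimum $\mu^*$ at a solution. Convexity can be recovered by replacing the optimal value with $-\psi(K_0)$. Among unbounded nondecreasing functions, the attainable growth rates of $\psi$ are exactly the slowly varying ones.

When a bound $K_1$ is known and at most $n-2$ calls are allowed, their penalty function is, in the worst case, the least convex function having minimum $\mu^*$ at every solution. Replacing its dependence on $K_1$ by a fixed polynomial bound requires at least of the order of $n\log K_1$ calls per evaluation.

One case is not settled here: rules with no bound on $K_0$ and no growth restriction on $F$, whose number of calls is allowed to increase with $|\mathbf u|$.
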